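\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\numberwithin{equation}{section}
\newtheorem{assump}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}

\title{Differential Functional Graphs of Conditional Covariances:\\ Near-Optimal Recovery and the Cost of Hubs and Changed Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations of $p$ Gaussian curves are observed, and the goal is to find the pairs of curves whose conditional cross-covariance differs between them. Zhao, Wang and Kolar recovered this graph assuming polynomial eigenvalue decay, eigengaps, few edges, and asymptotic equality between the norms of a covariance difference and of a precision difference. We dispense with these conditions and assume instead that the regression operators are well conditioned. Suppose that conditional variances are unchanged, every edge has strength at least $\tau$, degrees are at most $d$, and some $h$ nodes meet all edges. Then a polynomial-time method recovers the graph from about $(h+\min\{d,\tau^{-2}\})\tau^{-2}\log p$ samples. No truncation level or eigenvalue enters this bound. For $h\lesssim\min\{d,\tau^{-2}\}$ we prove that it is optimal up to logarithms and an arbitrarily small loss in the exponent. With a bounded number of hubs, the weakest recoverable edges therefore have strength about $\min\{\sqrt{d/n},n^{-1/4}\}$. The condition on variances cannot be dropped: a change at a single node raises the sample complexity to about $p/\tau^2$, even for graphs with at most one edge.
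\end{abstract}

\section{Introduction}

A graphical model records which pairs of variables remain dependent once all the others are held fixed. When the variables are jointly Gaussian curves $X_1,\dots,X_p$, this dependence is measured by the conditional cross-covariance $C^X_{jl}$ of $X_j$ and $X_l$ given the other curves \cite{QGJ}. With a second population $Y$, one may ask where the dependence has changed. Zhao, Wang and Kolar \cite{ZWK19} defined the \emph{differential graph} as the set of pairs with $C^\Delta_{jl}=C^X_{jl}-C^Y_{jl}\ne0$. They sought to recover it when the two individual graphs are too dense to be learned.

Their estimator, FuDGE, keeps $M$ principal component scores per curve and estimates the difference $\Delta^M$ of the precision matrices of the scores. Their main result \cite[Theorem 3.1]{ZWK19} gives exact recovery under three assumptions. The eigenvalues of each curve decay like $k^{-\beta}$, with matching gaps. The number $s$ of edges is small. Finally,
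\begin{equation}\label{eq:nu}
\nu(M)=\max_{j,l}\big|\hs{C^\Delta_{jl}}-\|\Delta^M_{jl}\|_F\big|\longrightarrow0 .
\end{equation}
The sample size grows at least like $s^2M^{6+2\beta}\log p$. Condition \eqref{eq:nu} is very restrictive. Multiplying all curves by $t>0$ multiplies $C^\Delta$ by $t^2$ and $\Delta^M$ by $t^{-2}$, so a model with an edge satisfies it in at most one unit of measurement. The journal version \cite{ZWK22} avoids the condition by changing the target to a graph defined through limits of $\|\Delta^M_{jl}\|_F$. To our knowledge, no high-dimensional guarantee for the original target is available without \eqref{eq:nu}.

We keep the original target and obtain three results under a conditioning assumption on the regression operators. Let $\tau$ be a lower bound on the edge strengths, let $d$ bound the degrees, and let $h$ bound the size of a smallest vertex cover, that is, of a set of nodes meeting every edge. Put $D=\min\{d,\tau^{-2}\}$. Call a node \emph{stable} if its conditional variance is the same in both populations. The proof in \cite{ZWK19} tacitly takes all nodes to be stable.
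\begin{enumerate}
\item If all nodes are stable, about $(h+D)\tau^{-2}\log p$ samples suffice in polynomial time (Theorem~\ref{thm:upper}). Neither \eqref{eq:nu} nor any eigenvalue decay or gap is needed. One can always take $h+D\le 2s$, but the graph may have of order $hD$ edges, and no bound on the degrees has to be assumed.
\item Every method needs of order $\tau^{-2}\log p+(D/\tau^2)^{1-\epsilon}$ samples, for each $\epsilon>0$, even if the graph is a star (Theorem~\ref{thm:lower}). Thus one hub moves the recoverable edge strength from $n^{-1/2}$ to about $n^{-1/4}$.
\item One unstable node raises the sample complexity to between $(p/\tau^2)^{1-\epsilon}$ and $p/\tau^2$. The pairs of stable nodes can still be classified at the logarithmic rate (Theorem~\ref{thm:unstable}).
\end{enumerate}

Direct estimation of a difference of precision matrices goes back to \cite{ZCL}, and our identity \eqref{eq:lin} is an operator form of the estimating equation used there. Multi-attribute versions are analyzed in \cite{T23,T25}, and \cite{MCIS} compares functional regression coefficients across groups. These papers have targets different from ours. Changes concentrated at hubs were studied for vectors in \cite{MLFWL}. For a single sparse graph of infinite-dimensional curves, see \cite{ZZWK,WMP}. Our screening step is modeled on iterated sure independence screening \cite{FL}. It exploits the invariance of conditional laws once the changed nodes are conditioned on, an idea used in \cite{WSBU}. The exhaustive test \eqref{eq:exh} follows \cite{BMS,MVL}. Kong and Valiant \cite{KV} showed that accurately estimating the noise level of a dense regression with unknown design covariance takes nearly linearly many samples. Our lower bounds rest on the same phenomenon. We need a matrix-valued version with prescribed diagonal blocks, and we prove it directly.

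Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendix.

Throughout, $\|\cdot\|$ is the norm of a vector or the operator norm, $\hs{\cdot}$ is the Hilbert--Schmidt norm, $A^*$ is the adjoint and $\preceq$ is the semidefinite order. For an operator $A$ with blocks indexed by $V=\{1,\dots,p\}$, $A_{SS'}$ is the part with rows in $S$ and columns in $S'$. We write $(f\otimes g)x=\langle g,x\rangle f$. Constants $C,c>0$ may change from line to line. They depend only on the number $L$ of Assumption~\ref{as:reg} and on any parameter shown as a subscript.

\section{Methodology}\label{sec:method}

\subsection{The differential graph}

Let $X$ and $Y$ be centered Gaussian elements of $\HH^p$, where $\HH$ is the space of square integrable functions on an interval. We fully observe $n_X$ copies of $X$ and $n_Y$ copies of $Y$, all independent, and set $n=\min\{n_X,n_Y\}$. Each object defined for $X$ has a counterpart for $Y$.

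For $T\subseteq V$ and $W=V\setminus T$, define operators on $\HH^W$ by
\[
\Sigma^X(T)=\Cov(X_W\mid X_T),\qquad G(T)=\Sigma^X(T)-\Sigma^Y(T).
\]
Then $C^\Delta_{jl}=G_{jl}(V\setminus\{j,l\})$, and the target is
\[
E_\Delta=\big\{\{j,l\}: j\ne l,\ C^\Delta_{jl}\neq0\big\}.
\]
The conditional variance of node $j$ is $K^X_j=\Sigma^X(V\setminus\{j\})$. The node is stable if $K_j^X=K_j^Y$.

\subsection{Conditioning on principal component scores}

Split the $X$ sample into two halves. From the first half, compute the $M$ leading eigenfunctions of the uncentered sample covariance of each curve. On the second half, regress the curves in $W$ by least squares on the $M|T|$ scores of the curves in $T$. Let $r_i\in\HH^W$ be the residuals, and let $N$ be the size of the second half minus the rank of the score matrix. Set
\[
\hat\Sigma^X(T)=\frac1N\sum_i r_i\otimes r_i,\qquad \hat G(T)=\hat\Sigma^X(T)-\hat\Sigma^Y(T).
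\]
Only the conditioning curves are truncated. The bases of the two populations need not be aligned, and no eigenfunction has to be estimated consistently.

\subsection{Estimating the differential graph}

Conditioning on all $p-2$ remaining curves is too expensive. When all nodes are stable it is also unnecessary. If $T$ avoids the pair $J=\{j,l\}$ and meets every other edge, then $G_{JJ}(T)\ne0$ exactly when $J\in E_\Delta$ (Lemma~\ref{lem:pair}). This holds however dense the individual graphs are. So it is enough to find, for each $j$, a small vertex cover that avoids $j$.

We build such covers greedily. Given an integer $v$ and a noise level $\eta$, the score of $k\notin T$ is the penalized row norm
\begin{equation}\label{eq:score}
\hat s_k(T)=\max_{S\subseteq V\setminus T}\Big\{\hs{\hat G_{kS}(T)}-\eta\,\lceil |S|/v\rceil^{1/2}\Big\}.
\end{equation}

\subsection{Algorithm}

\begin{algorithm}[h]
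\caption{Cover and test}\label{alg}
\begin{algorithmic}
\REQUIRE the two samples; integers $M,v,b,R$; a level $\eta>0$.
\FOR{$j\in V$}
\STATE Start from $T_j=\emptyset$ and repeat $R$ times: add to $T_j$ the $b$ nodes $k\notin T_j\cup\{j\}$ with the largest $\hat s_k(T_j)$, or all of them if fewer than $b$ remain.
\ENDFOR
\ENSURE the set $\hat E_\Delta$ of pairs $J=\{j,l\}$ with $\hs{\hat G_{JJ}((T_j\cup T_l)\setminus J)}>2\eta$.
\end{algorithmic}
\end{algorithm}

The principal component scores and all block norms can be computed from the inner products between observed curves at the same node. The maximum in \eqref{eq:score} is found by sorting the block norms in row $k$. Given those inner products, Algorithm~\ref{alg} therefore takes time polynomial in $n_X+n_Y$, $p$ and $R$.

We also consider an exhaustive version, in which $T$ and $T'$ range over the subsets of $V\setminus J$ of size at most $2v$:
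\begin{equation}\label{eq:exh}
\tilde E_\Delta=\Big\{J:\ \min_T\max_{T'}\hs{\hat G_{JJ}(T\cup T')}>2\eta\Big\}.
\end{equation}

\section{Theoretical properties}\label{sec:theory}

We choose units so that $\E\|X_j\|^2\le1$ and $\E\|Y_j\|^2\le1$ for all $j$. This normalization is in force in every statement below, and it is our only restriction on the spectra of the curves. The first assumption applies to both populations.

\begin{assump}\label{as:reg}
There are bounded operators $B^X_{jl}$ with $\E[X_j\mid X_{V\setminus\{j\}}]=\sum_{l\ne j}B^X_{jl}X_l$. With $B^X_{jj}=0$ and $\Omega^X=I-B^X$, every $\Omega^X_{WW}$ is invertible, and for some $L\ge1$,
\[
\|\Omega^X\|\le L,\qquad \|(\Omega^X_{WW})^{-1}\|\le L\quad\text{for all }W\subseteq V .
\]
\end{assump}

This is a functional form of a bounded condition number. It holds with $L=\max\{2,(1-\|B^X\|)^{-1}\}$ whenever $\|B^X\|<1$. For curves of finite rank, it holds with $L$ equal to the condition number of the covariance matrix of the scores. It also holds for the separable process $\sum_m\sqrt{\lambda_m}\,\xi_m\phi_m$, where the $\phi_m$ are orthonormal and the $\xi_m$ are independent $N(0,\Theta^{-1})$ vectors, provided $\Theta$ has unit diagonal and spectrum in $[1/L,L]$. In that example $\Omega=\Theta\otimes I$ and the summable sequence $(\lambda_m)$ is arbitrary. For two such processes of infinite rank that differ only in $\Theta$, $\nu(M)$ tends to infinity. Unlike \cite{ZZWK}, we do not ask the regression operators to be Hilbert--Schmidt.

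\begin{assump}\label{as:graph}
For some integers $h,d\ge1$ and some $\tau\in(0,1]$, the graph $E_\Delta$ has a vertex cover of size at most $h$, its degrees are at most $d$, and $\hs{C^\Delta_{jl}}\ge\tau$ on every edge.
\end{assump}

The choice $d=p-1$ is allowed. With $D=\min\{d,\tau^{-2}\}$ and $\kappa=20L^{16}$, the tuning parameters are
\begin{equation}\label{eq:tune}
\begin{gathered}
v=h+\lceil4L^6D\rceil,\qquad \eta=\frac{\tau}{16\kappa},\qquad M=\lceil 80L^5/\eta^2\rceil,\qquad b=\lceil32\kappa^2v\rceil,\\
R=\min\big\{v^2,\ \lceil9\kappa^2\log(8L^6v/\tau^2)\rceil\big\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:reg} and~\ref{as:graph} hold, let all nodes be stable, and let $\delta\in(0,1)$. If
\[
n\ \ge\ \frac{C}{\tau^2}\Big\{(h+D)\,R\log p+\log\frac1\delta\Big\},
\]
then Algorithm~\ref{alg} with parameters \eqref{eq:tune} satisfies $P(\hat E_\Delta=E_\Delta)\ge1-\delta$.
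\end{theorem}

For a graph with $s\ge1$ edges, the leading term is at most $Cs\tau^{-2}\log(2s/\tau)\log p$. For comparison, let $\lambda^*$ be the product of the smallest eigenvalues of the two score covariance matrices, and let $\sigma_{\max}$ be their largest entry. Theorem 3.1 of \cite{ZWK19} requires at least
\[
n\gtrsim \Big(s^2M^{6+2\beta}\sigma_{\max}^2+\frac{sM^{4+2\beta}}{\tau^2}\Big)\frac{\log p}{(\lambda^*)^2},
\]
where $\lambda^*\lesssim M^{-2\beta}$ and $M$ must be large enough that $\nu(M)<\tau/2$. (The quantity $\Gamma$ there is derived as a bound on a squared error, so we have compared its square root with $\tau$.) Theorem~\ref{thm:upper} removes every factor involving $M$ or $\lambda^*$, and replaces $s^2$ and $s$ by $(h+D)R$.

Stability is not listed among the hypotheses of \cite{ZWK19}. However, the proof there bounds every diagonal block of $\Delta^M$ by $\nu(M)$, and together with \eqref{eq:nu} this means $K^X_j=K^Y_j$ for all $j$. Assumption~\ref{as:reg} is our substitute for the conditions of \cite{ZWK19} and is not a consequence of them.

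The next result shows that the rate cannot be much improved.

\begin{theorem}\label{thm:lower}
For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $p\ge3$, $1\le d\le p-1$, $\tau\le c_\epsilon$, and
\[
n_X=n_Y\ \le\ c_\epsilon\max\Big\{\frac{\log p}{\tau^2},\ \Big(\frac{D}{\tau^2}\Big)^{1-\epsilon}\Big\}.
\]
Then every estimator of $E_\Delta$ errs with probability at least $1/4$ on some model that has only stable nodes and satisfies Assumptions~\ref{as:reg} and~\ref{as:graph} with $L=3$ and $h=1$.
\end{theorem}

Fix $L\ge3$. For bounded $h$ and $d$, $R$ is bounded and the two theorems match up to a constant. Whenever $h\lesssim D$, they match up to logarithms and $\epsilon$. This covers all graphs with at most $s\le\min\{\tau^{-2},p-1\}$ edges, for which the sample complexity is about $s/\tau^2$. It also covers graphs with boundedly many hubs of unrestricted degree, for which it is about $\tau^{-4}$ once $p\ge\tau^{-2}$.

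It remains to see what happens without stability.

\begin{theorem}\label{thm:unstable}
Let $\delta,\epsilon\in(0,1)$. In parts (i) and (ii), let Assumptions~\ref{as:reg} and~\ref{as:graph} hold and use the parameters \eqref{eq:tune}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that at most $h$ nodes are unstable and $n\ge C\tau^{-2}\{(h+D)\log p+\log(1/\delta)\}$. With probability at least $1-\delta$, $\tilde E_\Delta$ and $E_\Delta$ agree on all pairs of stable nodes.
\item Allow any number of unstable nodes, and suppose $n\ge C\tau^{-2}\{p+\log(1/\delta)\}$. With probability at least $1-\delta$, $E_\Delta$ is the set of pairs with $\hs{\hat G_{jl}(V\setminus\{j,l\})}>2\eta$.
\item Let $p\ge3$, $\tau\le c_\epsilon$ and $n_X=n_Y\le c_\epsilon(p/\tau^2)^{1-\epsilon}$. Every estimator of $E_\Delta$ errs with probability at least $1/4$ on some model that has at most one unstable node and satisfies both assumptions with $L=3$ and $h=d=1$.
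\end{enumerate}
\end{theorem}

Part (i) does not require knowing which nodes are stable. When all are, it removes the factor $R$ from Theorem~\ref{thm:upper}, at a computational cost of $p^{O(v)}$. Part (iii) shows that sparsity of $E_\Delta$ alone does not permit recovery from $p^{1-\epsilon}$ samples.

\section{Discussion}\label{sec:disc}

The differential graph of conditional cross-covariances can be recovered in high dimensions without passing through a precision matrix. Its sample complexity is governed by the degrees and the vertex cover number of the graph, and by whether conditional variances change.

Several questions remain. We do not know the optimal dependence on $h$ when $h\gg D$, or whether $\log p$ must multiply $h+D$. We do not have a polynomial-time version of Theorem~\ref{thm:unstable}(i). Our constants are large powers of $L$, and the tuning uses bounds on population quantities, as it does in \cite{ZWK19}. We have not treated discretely observed curves or studied the method numerically.

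\appendix

\section{Derivation of the algorithm}

This section is deterministic and uses Assumptions~\ref{as:reg} and~\ref{as:graph}. Let $K^X$ be block diagonal with blocks $K^X_j$. For a given $T$, write $W=V\setminus T$ and $F^X=(\Omega^X_{WW})^{-1}$. We drop the superscript in statements that hold for each population.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item $\E[X_W\mid X_T]=-F\Omega_{WT}X_T$ and $\Sigma(T)=FK_{WW}\preceq LK_{WW}$. Also $\Omega K=K\Omega^*$.
\item For $Z\subseteq W$, $F_{ZZ}$ has an inverse $\Phi$ with $\|\Phi\|\le2L^3$. For $A\subseteq Z$, $\Phi_{AA}$ has an inverse of norm at most $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $e=\Omega X$. The residual $e_j$ is independent of $X_{V\setminus\{j\}}$, so $\Cov(e,X)=K$ and $e_W$ is independent of $X_T$. Since $X_W=Fe_W-F\Omega_{WT}X_T$, we obtain the conditional mean and $\Sigma(T)=\Cov(Fe_W,X_W)=FK_{WW}$. This operator is self-adjoint, so
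\[
\Sigma(T)^2=K_{WW}F^*FK_{WW}\preceq L^2K_{WW}^2 .
\]
Operator monotonicity of the square root gives the inequality. Finally, $\Cov(e)=K\Omega^*$ is self-adjoint.

(ii) Let $O=W\setminus Z$. By block inversion, $\Phi=\Omega_{ZZ}-\Omega_{ZO}\Omega_{OO}^{-1}\Omega_{OZ}$, which has norm at most $L+L^3$. Its block $\Phi_{AA}$ is the Schur complement of $\Omega_{OO}$ in $\Omega_{A\cup O,A\cup O}$. Hence $\Phi_{AA}^{-1}$ exists and is a block of $\Omega_{A\cup O,A\cup O}^{-1}$.
\end{proof}

Define $\Lambda=K^X(\Omega^Y)^*-\Omega^XK^Y$, so that $\Lambda_{jj}=K^X_j-K^Y_j$. By Lemma~\ref{lem:basic}(i), $G(T)=F^XK^X_{WW}-K^Y_{WW}(F^Y)^*$. Because $K^X$ and $K^Y$ are block diagonal, this reads
\begin{equation}\label{eq:lin}
G(T)=F^X\Lambda_{WW}(F^Y)^* .
\end{equation}
The next lemma takes the place of \eqref{eq:nu}. Its proof is a contraction argument in Thompson's metric \cite{Th}, for a pair of equations of the type studied in \cite{FLe}.

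\begin{lemma}\label{lem:ident}
Let $j\ne l$ be stable. Then $\Lambda_{lj}=\Lambda_{jl}^*$ and $\hs{\Lambda_{jl}}\ge\hs{C^\Delta_{jl}}/L^2$, and $C^\Delta_{jl}=0$ implies $\Lambda_{jl}=0$. Moreover $\sum_{k\ \mathrm{stable}}\hs{\Lambda_{kj}}^2\le4L^2$, so $j$ has at most $4L^6D$ stable neighbors.
\end{lemma}

\begin{proof}
For stable $k$ and $j$ we have
\[
\Lambda_{kj}=(\Omega^YK^Y-\Omega^XK^X)_{kj}=(\Omega^Y-\Omega^X)_{kj}K_j .
\]
The first expression gives the symmetry. The second gives the bound on the sum, as $\hs{K_j}\le1$. Now take $W=J=\{j,l\}$ in \eqref{eq:lin}. Since $\Lambda_{jj}=\Lambda_{ll}=0$,
\[
\sqrt2\,\hs{C^\Delta_{jl}}\le\hs{G(V\setminus J)}\le \sqrt2\,L^2\hs{\Lambda_{jl}} .
\]
So $j$ has at most $\min\{d,4L^6\tau^{-2}\}\le4L^6D$ stable neighbors.

Suppose that $C^X_{jl}=C^Y_{jl}=C_{jl}$. For $i\in J$ let $P_i=\Sigma(V\setminus J)_{ii}$, so that $K_i\preceq P_i\preceq LK_i$ in each population. Gaussian conditioning on node $l$ is an orthogonal projection, and therefore
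\begin{equation}\label{eq:var}
\langle x,(P_j-K_j)x\rangle=\sup_{y\in\HH}\big\{2\langle x,C_{jl}y\rangle-\langle y,P_ly\rangle\big\}.
\end{equation}
Let $t\in[1,L]$ be minimal such that $P^X_i\preceq tP^Y_i$ and $P^Y_i\preceq tP^X_i$ for both $i\in J$. Using $P^X_l\succeq P^Y_l/t$ in \eqref{eq:var} and rescaling $y$ gives $P^X_j-K_j\preceq t(P^Y_j-K_j)$. Thus
\[
P_j^X\preceq tP^Y_j-(t-1)K_j\preceq\{t-(t-1)/L\}P_j^Y .
\]
The same holds after exchanging $X$ with $Y$, or $j$ with $l$. Minimality forces $t=1$. Hence $G(V\setminus J)=0$, and \eqref{eq:lin} gives $\Lambda_{JJ}=0$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $J$ be a pair of nodes. Let $T\subseteq V\setminus J$ contain all unstable nodes and meet every edge other than $J$. Then $G_{JJ}(T)=0$ if $J\notin E_\Delta$, and $\hs{G_{JJ}(T)}\ge\tau/(4L^8)\ge80\eta$ if $J\in E_\Delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ident}, $\Lambda_{WW}$ vanishes outside $J\times J$. So $G_{JJ}(T)=F^X_{JJ}\Lambda_{JJ}(F^Y_{JJ})^*$. Apply Lemma~\ref{lem:basic}(ii) and Lemma~\ref{lem:ident}.
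\end{proof}

We measure the progress of the algorithm by $\Psi(T)=\hs{\Lambda_{WW}}$. When all nodes are stable, $\Psi(T)=0$ exactly when $T$ is a vertex cover.

\begin{lemma}\label{lem:round}
Let all nodes be stable and let $j\notin T$. Suppose that
\begin{equation}\label{eq:event}
\hs{\hat G_{kS}(T)-G_{kS}(T)}\le\eta\lceil|S|/v\rceil^{1/2}\qquad\text{for all }k\in W,\ S\subseteq W .
\end{equation}
If one round of Algorithm~\ref{alg} for node $j$ turns $T$ into $T'$, then $\Psi(T')^2\le\{1-(3\kappa)^{-2}\}\Psi(T)^2$.
\end{lemma}

\begin{proof}
Write $G=G(T)$, $\Psi=\Psi(T)$, $\Psi'=\Psi(T')$ and $\psi=(\Psi^2-\Psi'^2)^{1/2}$. Let $Z$ be the set of endpoints of the edges that $T'$ misses. We may assume $Z\neq\emptyset$. By Lemma~\ref{lem:ident},
\[
\Psi'=\hs{\Lambda_{ZZ}},\qquad |Z|\le L^4\Psi^2/\tau^2 .
\]
Replacing $j$ by its neighbors in a smallest vertex cover gives a cover $H$ with $j\notin H$ and $|H|\le v$. Put $A=Z\setminus H$, so that $\Lambda_{AA}=0$. For an operator on $\HH^Z$, a superscript $\circ$ means that its $A\times A$ block has been set to zero.

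\emph{Step 1: the rows in $H\cap Z$ are small.} By \eqref{eq:event}, $0\le\hat s_i(T)\le\hs{G_{iW}}$ for every $i\in W$. A node $k\in H\cap Z$ was eligible but was not selected, so $b$ nodes have scores at least as large. Hence $\hat s_k(T)\le\hs{G}/\sqrt b\le L^2\Psi/\sqrt b$. Taking $S=Z$ in \eqref{eq:score} and \eqref{eq:event},
\[
\hs{G_{kZ}}\le L^2\Psi/\sqrt b+2\eta\lceil|Z|/v\rceil^{1/2}.
\]
Now $|H\cap Z|\lceil|Z|/v\rceil\le2|Z|$ and $G$ is self-adjoint. Therefore
\[
\hs{G_{ZZ}^\circ}\le\sqrt2\,\hs{G_{H\cap Z,Z}}\le L^2\Psi\big(\sqrt{2v/b}+4\eta/\tau\big)\le L^2\Psi/(2\kappa).
\]

\emph{Step 2: these rows control $\Lambda_{ZZ}$.} Let $\Gamma=F^X_{ZZ}\Lambda_{ZZ}(F^Y_{ZZ})^*$. In the notation of Lemma~\ref{lem:basic}(ii), $\Lambda_{ZZ}=\Phi^X\Gamma(\Phi^Y)^*$. The $A\times A$ block of this identity is
\[
0=\Phi^X_{AA}\Gamma_{AA}(\Phi^Y_{AA})^*+\big(\Phi^X\Gamma^\circ(\Phi^Y)^*\big)_{AA}.
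\]
It follows that $\hs{\Gamma_{AA}}\le4L^8\hs{\Gamma^\circ}$, and then $\Psi'\le4L^6\hs{\Gamma}\le20L^{14}\hs{\Gamma^\circ}$.

\emph{Step 3: conclusion.} The part of $\Lambda_{WW}$ outside $Z\times Z$ has norm $\psi$. By \eqref{eq:lin}, $\hs{G_{ZZ}-\Gamma}\le L^2\psi$. Steps 1 and 2 now give $\Psi'\le\Psi/2+\kappa\psi$. Since $\Psi\le\Psi'+\psi$, we get $\psi\ge\Psi/(2\kappa+2)\ge\Psi/(3\kappa)$.
\end{proof}

\section{Proofs of the theorems}

We use two probabilistic lemmas, which are stated and proved in Appendix~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:est} with $u=2bR$ to all triples $(T,k,S)$ with $|T|\le u$ and $|S|\le v$. There are at most $(p+1)^{u+v+1}$ of them, and $v\le u\le C(h+D)R$, so the assumed sample size is enough. We work on the resulting event. Splitting an arbitrary $S$ into $\lceil|S|/v\rceil$ pieces shows that \eqref{eq:event} holds for every $T$ with $|T|\le u$. This includes all sets that the algorithm visits.

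By Lemma~\ref{lem:ident}, $\Psi(\emptyset)^2\le8L^2h$, and each nonzero value of $\Psi^2$ is at least $2\tau^2/L^4$. Lemma~\ref{lem:round} therefore gives $\Psi=0$ after $\lceil9\kappa^2\log(8L^6v/\tau^2)\rceil$ rounds. Also, each round that starts with $\Psi>0$ covers a new edge, and there are at most $4L^6Dh\le v^2$ edges. So after $R$ rounds, $T_j$ is a vertex cover that avoids $j$.

Let $J=\{j,l\}$ and $T=(T_j\cup T_l)\setminus J$. The set $T$ meets every edge disjoint from $J$, and it contains every neighbor of $j$ or $l$ outside $J$. Hence Lemma~\ref{lem:pair} applies. Since $v\ge2$, we have $\hs{\hat G_{JJ}(T)-G_{JJ}(T)}\le\sqrt2\eta$. The threshold $2\eta$ thus classifies $J$ correctly. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{From vectors to curves.}
Let $\xi=(\xi_j)_{j\in V}$ be a centered Gaussian vector whose block precision matrix satisfies $\|\Theta-I\|\le1/2$. To \emph{embed $\xi$ at scale $m$}, give the $j$th curve the coordinates $\xi_j/(2\sqrt m)$ along fixed orthonormal functions. Then $\Omega=\mathrm{diag}(\Theta_{jj})^{-1}\Theta$ on these coordinates, and we let $\Omega$ be the identity on their orthogonal complement. Assumption~\ref{as:reg} holds with $L=3$, and for $J=\{j,l\}$,
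\begin{equation}\label{eq:embed}
\E\|X_j\|^2\le\frac{\dim\xi_j}{2m},\qquad K_j=\frac{\Theta_{jj}^{-1}}{4m},\qquad C_{jl}=\frac{\big((\Theta_{JJ})^{-1}\big)_{jl}}{4m}.
\end{equation}
Adding two independent embeddings along orthogonal sets of functions gives the direct sums of these operators. Below, a node that is not mentioned receives one independent standard normal coordinate.

\paragraph{The term $\tau^{-2}\log p$.}
Use one coordinate per node, at scale $1$. Take $\Theta^Y=I$ and $\Theta^X=I+4\tau(e_je_l^\top+e_le_j^\top)$, where $\tau\le1/8$ and the $e_j$ are the coordinate vectors. All nodes are stable, and $\{j,l\}$ is the only edge. Its strength is at least $\tau$. The Kullback--Leibler divergence of the data from their law under $\Theta^X=I$ is at most $32n\tau^2$. By Fano's inequality, the error averaged over the pairs is at least
\[
1-\frac{32n\tau^2+\log2}{\log\binom p2}.
\]
For $p\ge3$ and $n\le\tau^{-2}(\log p)/320$, this exceeds $1/4$.

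\paragraph{Parameters for the second term.}
Put $\Xi=D/\tau^2$. By the previous paragraph we may assume $\Xi^{1-\epsilon}>\tau^{-2}$, and then $D\ge\tau^{-2\epsilon}$. We use Lemma~\ref{lem:chain} with
\begin{equation}\label{eq:par}
k=\lceil6/\epsilon\rceil,\quad\gamma=\rho^{k+1},\quad m=\lfloor(10^{-5}\gamma/\tau)^2\rfloor,\quad r=\lfloor D/(64k)\rfloor,\quad w=rm,\quad N=2\lceil\Xi^{1-\epsilon}\rceil ,
\end{equation}
and with $q\le3m$. For $\tau$ small in terms of $\epsilon$, we have $m,r\ge1$, $m\le N$, $w\ge c_k\Xi$ and $w\ge C_kN$. Moreover,
\[
C_kNq(N/w)^{k/2}\le C_k'\,\Xi^{2-\epsilon k/2}\le C_k'/\Xi\le1/4 .
\]
So the two mixtures of the lemma are within $1/2$ in total variation. Half of the $N$ observations will form the $X$ sample and the other half the $Y$ sample. It suffices to arrange that, for every $U\in\mathcal U$, the model is admissible and $\{1,2\}$ is an edge exactly when $\sigma=-1$. Any estimator then yields a test of $\sigma$ whose two error probabilities sum to at least $1/2$. The same conclusion holds for smaller samples.

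\paragraph{The star.}
Take $x=(y_1,y_2)$. Place $y_1$ at node $1$ and $y_2$ at node $2$. Divide each layer $z_a$ among $r$ nodes of its own, with $m$ coordinates each. This uses $kr+2\le d+1\le p$ nodes. For the $X$ observations take $\omega_i=1$ and $Q_i=I$. For the $Y$ observations take $\omega_i=0$ and $x^\top Q_ix=\|x\|^2+2\gamma\langle y_1,y_2\rangle$. Embed at scale $m$.

All diagonal blocks of $\Theta^X$ and $\Theta^Y$ are identities, and the two matrices agree outside the row and column of node $1$. Also $\Theta^X_{12}=\sigma\gamma I_m$ and $\Theta^Y_{12}=\gamma I_m$. By \eqref{eq:embed}, all nodes are stable and every edge contains node $1$. If $\sigma=1$, then $C^\Delta_{12}=0$. If $\sigma=-1$, then $\hs{C^\Delta_{12}}\ge\gamma/(2\sqrt m)\ge\tau$.

The edges from node $1$ to the layer nodes may still be too weak. We therefore add an independent embedding at scale $1$, with one coordinate per node. Its precision matrix is $I$ for $Y$ and $I+4\tau\mathcal A$ for $X$, where $\mathcal A$ is the adjacency matrix of the star joining node $1$ to the $kr$ layer nodes. This is allowed because $4\tau\sqrt{kr}\le1/2$. The added part carries no information about $\sigma$. It preserves stability, gives each edge of that star strength at least $\tau$, and affects no other pair. Each curve now has $\E\|X_j\|^2\le1/2+1/2$, and likewise for $Y$. The degrees are at most $kr+1\le d$. \qed

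\subsection{Proof of Theorem~\ref{thm:unstable}}

(i) Apply Lemma~\ref{lem:est} to all triples with $|T|\le4v$ and $|S|\le2$. On its event, every block $G_{JJ}(T\cup T')$ in \eqref{eq:exh} is estimated within $\sqrt2\eta$. Fix a stable pair $J$. Let $T_0$ consist of a smallest vertex cover, the unstable nodes, and the stable neighbors of the two nodes of $J$, with $J$ itself removed. By Lemma~\ref{lem:ident}, $|T_0|\le2v$. Lemma~\ref{lem:pair} applies to every superset of $T_0$ in $V\setminus J$. If $J\notin E_\Delta$, the choice $T=T_0$ bounds the statistic in \eqref{eq:exh} by $\sqrt2\eta$. If $J\in E_\Delta$, the choice $T'=T_0$ shows that it is at least $78\eta$.

(ii) Apply Lemma~\ref{lem:est} with $u=p$ to the fewer than $p^2$ triples $(V\setminus\{j,l\},j,\{l\})$, and note that $\tau>3\eta$.

(iii) We follow Appendix~\ref{app:lower} with $p$ in place of $D$. The Fano family handles the case $(p/\tau^2)^{1-\epsilon}\le\tau^{-2}$. Otherwise, use the parameters \eqref{eq:par} and take $x=(y_1,y_2,y_0)\in\R^{3m}$. Place $y_0$ at node $1$, both $y_1$ and $y_2$ at node $2$, and the layers as before. Let $y_+=(y_1+y_2)/\sqrt2$. For all observations take $\omega_i=1$ and
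\[
x^\top Q_ix=\|y_1\|^2+\|y_2\|^2+\alpha\|y_0\|^2+2\beta\langle y_0,y_+\rangle,\qquad\alpha=\frac{\beta(\beta+10)}{1+\gamma},
\]
with $\beta=0.1$ for $X$ and $\beta=0.11$ for $Y$. Then $1\le\alpha\le1.12$, so $\|Q_i-I\|\le1/4$. Embed at scale $m$.

The matrices $\Theta^X$ and $\Theta^Y$ differ only in the blocks $(1,1)$, $(1,2)$ and $(2,1)$, and both have $\Theta_{1l}=0$ for $l>2$. By \eqref{eq:embed}, only node $1$ is unstable and only $\{1,2\}$ can be an edge. The block $\Theta_{22}$ acts on $y_+$ as multiplication by $1+\sigma\gamma$. So $4mC_{12}$ is a fixed partial isometry of rank $m$, multiplied by
\[
\frac{-\beta}{\alpha(1+\sigma\gamma)-\beta^2}=
\begin{cases}-1/10,&\sigma=1,\\[2pt]
-\big\{10-\frac{2\gamma}{1+\gamma}(10+\beta)\big\}^{-1},&\sigma=-1.\end{cases}
\]
For $\sigma=1$ this does not depend on $\beta$, and there is no edge. For $\sigma=-1$ the two values differ by at least $10^{-4}\gamma$, so $\hs{C^\Delta_{12}}\ge10^{-4}\gamma/(4\sqrt m)\ge\tau$. The testing argument of Appendix~\ref{app:lower} completes the proof. \qed

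\section{Lemmas used in the proofs}\label{app:lem}

We need two known facts about a centered Gaussian element $g$ of a separable Hilbert space with covariance $\mathcal C$. First, Gaussian concentration gives
\begin{equation}\label{eq:gm}
(\E\|g\|^t)^{1/t}\le\sqrt{\tr\,\mathcal C}+C\sqrt{t\|\mathcal C\|},\qquad t\ge1 .
\end{equation}
Second, let $\hat{\mathcal C}$ be the sample covariance of $N$ independent copies, and let $t\ge1$. By \cite{KL}, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:kl}
\|\hat{\mathcal C}-\mathcal C\|\le C\big(\sqrt{\|\mathcal C\|\,\theta}+\theta\big),\qquad\theta=(\tr\,\mathcal C+t\|\mathcal C\|)/N .
\end{equation}

\begin{lemma}\label{lem:est}
Let Assumption~\ref{as:reg} hold. Let $\eta\in(0,1]$, $M=\lceil80L^5/\eta^2\rceil$ and $u\ge1$. Let $\mathcal F$ be a fixed family of triples $(T,k,S)$ with $k\notin T$, $S\cap T=\emptyset$ and $|T|,|S|\le u$. If $n\ge C\eta^{-2}\{u+\log(p|\mathcal F|/\delta)\}$, then with probability at least $1-\delta$,
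\[
\hs{\hat G_{kS}(T)-G_{kS}(T)}\le\eta\qquad\text{for all }(T,k,S)\in\mathcal F .
\]
\end{lemma}

\begin{proof}
We show that the error for $X$ is at most $\eta/2$ with probability at least $1-\delta/2$. The argument for $Y$ is the same.

\emph{Step 1: principal components.} We use a regularized comparison in the manner of \cite{RCR}. Let $\Sigma_j=\Cov(X_j)$, and let $\hat\Sigma_j$ be its estimate from the first half. The covariance of $(\Sigma_j+I/M)^{-1/2}X_j$ has norm at most $1$ and trace at most $M$. By \eqref{eq:kl}, with probability at least $1-\delta/4$, for all $j$,
\[
-\tfrac12(\Sigma_j+I/M)\preceq\hat\Sigma_j-\Sigma_j\preceq\tfrac12(\Sigma_j+I/M).
\]
Since $\tr\,\Sigma_j\le1$, the $(M+1)$th eigenvalue of $\Sigma_j$ is at most $1/M$. That of $\hat\Sigma_j$ is then at most $2/M$. Also $\Sigma_j\preceq2\hat\Sigma_j+I/M$. Let $\Pi_j$ project onto the orthogonal complement of the $M$ selected eigenfunctions, and let $\Pi=\mathrm{diag}(\Pi_j)$. We have shown that $\|\Pi_j\Sigma_j\Pi_j\|\le5/M$. As $\Sigma(\emptyset)\preceq LK\preceq L\,\mathrm{diag}(\Sigma_j)$, it follows that $\|\Cov(\Pi X)\|\le5L/M$. From now on we condition on a first half for which this holds.

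\emph{Step 2: bias.} Let $\xi$ be the vector of selected scores of $X_T$, and let $B=-F\Omega_{WT}$, so that $\|B\|\le L^2$. By Lemma~\ref{lem:basic}(i),
\[
\mathcal E:=\Cov(X_W\mid\xi)-\Sigma(T)=\Cov\big(B(\Pi X)_T\mid\xi\big).
\]
Thus $\mathcal E\succeq0$, $\|\mathcal E\|\le5L^5/M$ and $\tr\,\mathcal E_{kk}\le1$. The whole row $k$ therefore satisfies
\[
\hs{\mathcal E_{kW}}^2=\tr\,(\mathcal E^2)_{kk}\le\|\mathcal E\|\,\tr\,\mathcal E_{kk}\le5L^5/M\le(\eta/4)^2 .
\]

\emph{Step 3: fluctuation.} The regression errors $X_W-\E[X_W\mid\xi]$ are Gaussian and independent of $\xi$. Given the scores, rotation invariance shows that $N\hat\Sigma_{kS}(T)$ has the law of $\sum_{i\le N}e_i\otimes f_i$. Here the $(e_i,f_i)$ are independent copies of the components $k$ and $S$ of the regression error, and $N\ge\lfloor n/2\rfloor-Mu\ge n/4$. We have $\E\|e_i\|^2\le1$, $\E\|f_i\|^2\le u$ and $\|\Cov f_i\|\le\|\Sigma(\emptyset)\|\le L$.

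Write $|\cdot|_t=(\E\hs{\cdot}^t)^{1/t}$, and let primes denote an independent copy. A rotation by $\pi/4$ shows that $e\otimes f-e'\otimes f'$ has the law of $e\otimes f'+e'\otimes f$. By Jensen's inequality,
\[
\Big|\sum_i(e_i\otimes f_i-\E\, e_i\otimes f_i)\Big|_t\le2\Big|\sum_ie_i\otimes f_i'\Big|_t .
\]
Given the $e_i$, the last sum is Gaussian. Its covariance has trace at most $u\sum_i\|e_i\|^2$ and norm at most $L\sum_i\|e_i\|^2$. Two applications of \eqref{eq:gm} bound the right side by $C\sqrt{N(u+t)}$ when $1\le t\le N$. Take $t=\log(4|\mathcal F|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every triple satisfies
\[
\hs{\hat\Sigma_{kS}(T)-\Cov(X_W\mid\xi)_{kS}}\le C\sqrt{(u+t)/n}\le\eta/4 .\qedhere
\]
\end{proof}

The last lemma hides the sign of one block of a precision matrix behind a chain of $k$ layers. Fix $\rho=1/200$ and positive integers $k,m,w,q,N$ with $m\le N$ and $q\ge2m$. An observation is a pair $(x,z)$. The vector $x\in\R^q$ begins with two blocks $y_1,y_2\in\R^m$, and $z=(z_1,\dots,z_k)$ has layers $z_a\in\R^w$. For each $i\le N$, fix $\omega_i\in\{0,1\}$ and a symmetric $q\times q$ matrix $Q_i$ with $\|Q_i-I\|\le1/4$. For $\sigma=\pm1$ and $U=(U_1,\dots,U_k)$ with $U_a\in\R^{w\times m}$, let $\Theta_i(\sigma,U)$ be the matrix of the quadratic form
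\[
\mathcal Q_i(x,z)=x^\top Q_ix+\|z\|^2+\sum_{\substack{0\le a,a'\le k+1\\ a\ne a'}}\rho^{|a-a'|}\langle g_a,g_{a'}\rangle ,
\]
where $g_0=\sigma\omega_iy_1$, $g_a=U_a^\top z_a$ for $1\le a\le k$, and $g_{k+1}=y_2$. Let $\mathcal U=\{U:\max_a\|U_a\|\le4\}$.

\begin{lemma}\label{lem:chain}
For $U\in\mathcal U$ we have $\|\Theta_i(\sigma,U)-I\|\le1/2$. If $w\ge C_kN$, there are probability measures $\pi_+$ and $\pi_-$ on $\mathcal U$ such that the mixtures $P_\sigma=\int\bigotimes_{i\le N}\mathcal N(0,\Theta_i(\sigma,U)^{-1})\,\pi_\sigma(dU)$ satisfy
\[
\mathrm{TV}(P_+,P_-)\le\tfrac14+C_kNq\,(N/w)^{k/2}.
\]
\end{lemma}

\begin{proof}
Since $2\rho/(1-\rho)\le1/64$, the double sum in $\mathcal Q_i$ is at most $\frac1{64}\sum_a\|g_a\|^2$ in absolute value. On $\mathcal U$ this is at most $\frac14\|(x,z)\|^2$, which proves the first claim.

Let $\mathbf x$ and $\mathbf z$ collect the $N$ observations. Let $Z_a\in\R^{N\times w}$ be the data matrix of layer $a$, and put $S_a=Z_aZ_a^\top/w$. Consider the measure $\mu_\sigma$ on triples $(U,\mathbf x,\mathbf z)$ with Lebesgue density
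\[
\exp\Big\{-\frac w2\sum_a\|U_a\|_F^2-\frac12\sum_i\mathcal Q_i(x^{(i)},z^{(i)})\Big\}.
\]
It need not be finite, so we use two restrictions of it. Let $\mathcal Z=\{\max_a\|S_a-I\|\le\zeta\}$, where $\zeta=C_k'\sqrt{N/w}$ and $C'_k$ is chosen in Step 1. Taking $C_k$ large ensures $\zeta\le1/8$.

\emph{Step 1: restriction to $\mathcal U$.} This restriction is finite. Normalize it, and let $\pi_\sigma$ be the law of $U$. The data then have law $P_\sigma$. Given $U$, choose an $m$-dimensional subspace of $\R^w$ that contains the range of $U_a$. The part of $Z_a$ orthogonal to it is a standard Gaussian $N\times(w-m)$ matrix. The remaining $N\times m$ part is centered Gaussian with covariance at most $2I$, so its expected squared norm is at most $CN$. The usual bounds on the singular values of Gaussian matrices give $\E\|S_a-I\|\le C\sqrt{N/w}$. By Markov's inequality, $\mathcal Z^c$ has probability at most $1/16$ for a suitable $C_k'$.

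\emph{Step 2: restriction to $\mathcal Z$.} On $\mathcal Z$ we have $\|Z_aU_a\|_F^2\le2w\|U_a\|_F^2$. For fixed $\mathbf z\in\mathcal Z$, the density is therefore $\exp\{-\frac12\|\mathbf z\|^2-\frac12\mathcal Q(U,\mathbf x)\}$, where $\mathcal Q$ is a quadratic form with
\[
\mathcal Q(U,\mathbf x)\ge\tfrac12\Big(w\sum_a\|U_a\|_F^2+\|\mathbf x\|^2\Big).
\]
So this restriction is also finite. After normalization, $(U,\mathbf x)$ is centered Gaussian given $\mathbf z$, with $\Cov(\mathbf x)\preceq2I$ and $\Cov(\mathrm{vec}\,U)\preceq(2/w)I$. Hence $\E\|U_a\|\le\sqrt{2/w}\,(\sqrt w+\sqrt m)\le2\sqrt2$. By Gaussian concentration, $\mathcal U^c$ has probability at most $ke^{-w/3}\le1/16$.

The two normalized restrictions have the same conditional law given $\mathcal U\cap\mathcal Z$. They are thus within $1/8$ of each other in total variation. Let $\tilde P_\sigma$ be the law of the data under the second restriction. Then
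\[
\mathrm{TV}(P_+,P_-)\le\tfrac14+\mathrm{TV}(\tilde P_+,\tilde P_-).
\]

\emph{Step 3: integrating out $U$.} Fix $\mathbf z\in\mathcal Z$. Under the weight $\exp(-\frac w2\sum_a\|U_a\|_F^2)$, the columns of $Z_aU_a$ are $\mathcal N(0,S_a)$, independently over columns and layers. Define the $kN\times kN$ matrices
\[
\mathbf R=(\rho^{|a-a'|})_{1\le a,a'\le k}\otimes I_N,\qquad\mathbf E=\mathrm{diag}(S_a^{-1}-I).
\]
Then $\|\mathbf R^{-1}\|\le2$ and $\|\mathbf E\|\le2\zeta$. For $t\le m$, let $\mathbf y_{1t},\mathbf y_{2t}\in\R^N$ list the $t$th coordinates of $\omega_iy_1^{(i)}$ and $y_2^{(i)}$. Put $\mathbf b_t=\rho\mathbf R(\sigma e_1\otimes\mathbf y_{1t}+e_k\otimes\mathbf y_{2t})$, where $\otimes$ is here the Kronecker product. Gaussian integration shows that the unnormalized density of $\tilde P_\sigma$ is
\[
f_\sigma(\mathbf x,\mathbf z)=f_0(\mathbf x,\mathbf z)\exp\sum_{t\le m}\Big\{\tfrac12\mathbf b_t^\top(\mathbf R+\mathbf E)^{-1}\mathbf b_t-\sigma\rho^{k+1}\mathbf y_{1t}^\top\mathbf y_{2t}\Big\},
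\]
where $f_0$ does not depend on $\sigma$. Since $\mathbf R_{1k}=\rho^{k-1}I$, the part of the exponent that depends on $\sigma$ is $\sigma\rho^2\sum_t\mathbf y_{1t}^\top\mathbf D_{1k}\mathbf y_{2t}$, with
\[
\mathbf D=\mathbf R(\mathbf R+\mathbf E)^{-1}\mathbf R-\mathbf R=-\sum_{\ell\ge0}\mathbf E(-\mathbf R^{-1}\mathbf E)^\ell .
\]
The matrix $(\rho^{|a-a'|})$ is the covariance of a first-order autoregression, so $\mathbf R^{-1}$ is block tridiagonal. As $\mathbf E$ is block diagonal, the terms with $\ell<k-1$ have a zero $(1,k)$ block. Therefore
\[
\|\mathbf D_{1k}\|\le\sum_{\ell\ge k-1}2\zeta(4\zeta)^\ell\le(4\zeta)^k,\qquad|\log f_+-\log f_-|\le(4\zeta)^k\|\mathbf x\|^2 .
\]
It follows that $\min\{f_+,f_-\}\ge f_\sigma\{1-(4\zeta)^k\|\mathbf x\|^2\}$ for both signs. By Step 2, $\E\|\mathbf x\|^2\le2Nq$ under $\tilde P_\sigma$. Hence
\[
1-\mathrm{TV}(\tilde P_+,\tilde P_-)\ge\frac{\int\min\{f_+,f_-\}}{\max_\sigma\int f_\sigma}\ge1-2Nq(4\zeta)^k .\qedhere
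\]
\end{proof}

\end{document}
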